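\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\bmx}{\bm{x}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\fR}{\mathfrak{R}}
\newcommand{\hR}{\widehat{R}}
\newcommand{\hg}{\hat{g}}

\title{A Short Proof of the Estimation Error Bound\\ for Positive-Confidence Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much machinery does it take to prove that a classifier can be learned from positive examples and their confidences?
The estimation error bound of Ishida, Niu and Sugiyama for \emph{positive-confidence (Pconf) classification} rests on three theorems: McDiarmid's inequality, symmetrization, and the contraction principle.
We replace all three by a four-line inequality about one sample point and a single induction over the sample.
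No ghost sample is needed, and the only auxiliary result is Hoeffding's lemma, whose proof is included.
We obtain the full theorem under the original assumptions, with smaller constants.
\end{abstract}

\section{Introduction}

Guarantees for learning from \emph{weak supervision} usually come in two parts.
An identity expresses the classification risk through the data that can be observed, and an estimation error bound shows that minimizing the empirical version of that expression yields a good classifier.

In this paper, we revisit the guarantee of Ishida, Niu and Sugiyama \cite{ins} for \emph{positive-confidence (Pconf) classification}, where the learner sees only positive examples, each with its probability of being positive.
Their identity \cite[Theorem~1]{ins} is an instance of Bayes' rule.
The mathematical work lies in their estimation error bound \cite[Theorem~3]{ins}, which we regard as the main theorem.
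Most of that work is delegated to general results on empirical processes.

We prove both theorems from first principles.
The simplification comes from one observation: inside an expected supremum, the centered loss at a sample point can be replaced \emph{directly} by a randomly signed value of the classifier at the same point.
Making this replacement one point at a time gives a supermartingale, which starts at a multiple of the Rademacher complexity and ends above the scaled estimation error.
One induction therefore yields both terms of the bound.

\paragraph{Related works}
Cao et al.\ \cite{cao} extended Pconf classification to many classes and explained the identity as importance weighting, an interpretation already noted in \cite{ins}.
Chiang and Sugiyama \cite{chiang} recovered the identity from a general framework for rewriting risks.
Our one-line proof of it only condenses the known computation.

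For the error bound, the simplest earlier proof we know is the standard Rademacher argument \cite{kp,bm,mohri}, which \cite{ins} follows.
It applies McDiarmid's inequality \cite{mcdiarmid}, then symmetrization with a ghost sample \cite{gz}, and then the contraction principle \cite{lt}, for which Meir and Zhang \cite{mz} gave a short inductive proof.
Recent expositions keep this division of labor \cite{bss,jiao}.

We borrow two ideas.
The first is to compare two classifiers at one point in the presence of an arbitrary offset, and to remove an absolute value by exchanging them.
This is the inductive step of Meir and Zhang \cite{mz}; see also Maurer \cite{maurer}.
The second is a potential that combines an observed past with a randomly signed future.
It comes from online learning, namely the random playouts of Cesa-Bianchi and Shamir \cite{cbs} and the relaxations of Rakhlin, Shamir and Sridharan \cite{rss}.
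The latter are analyzed by sequential symmetrization, where splitting an offset into halves is also a familiar device.
Rakhlin and Sridharan \cite{rs} derived tail bounds for suprema from regret inequalities.
Our contribution is to join these ideas so that the symmetrization step and one of the two inductions disappear.
We are not aware of an earlier proof along these lines.

\paragraph{Organization}
Section~\ref{sec:formulation} fixes the setting, and Section~\ref{sec:pconf} states the results.
Section~\ref{sec:comparison} compares the argument with the standard one.
Complete proofs are in Appendix~\ref{sec:proofs}.

\section{Problem formulation}
\label{sec:formulation}

Let $(\bmx,y)\in\bR^d\times\{+1,-1\}$ have density $p(\bmx,y)$.
Write $\pi_+=p(y=+1)$ for the class prior, $r(\bmx)=p(y=+1\mid\bmx)$ for the confidence, and $\bE_+$ for expectation over $\bmx\sim p(\bmx\mid y=+1)$.
Given a loss $\ell:\bR\to[0,\infty)$, the risk of a classifier $g:\bR^d\to\bR$ is
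\[
R(g)=\bE_{p(\bmx,y)}[\ell(yg(\bmx))].
\]
The learner receives independent points $\bmx_1,\dots,\bmx_n$ from $p(\bmx\mid y=+1)$, together with the values $r(\bmx_i)$.

As usual, all functions and suprema below are taken to be measurable.
For the suprema this is automatic if the function class is countable, or consists of pointwise limits of sequences from a countable subclass.

\section{Pconf classification}
\label{sec:pconf}

We first recall the learning method and then bound its estimation error.

\subsection{Empirical risk minimization (ERM) framework}

Define the Pconf loss and the empirical risk by
\begin{equation}
\label{eq:f}
f_g(\bmx)=\pi_+\Big[\ell\big(g(\bmx)\big)+\frac{1-r(\bmx)}{r(\bmx)}\,\ell\big(-g(\bmx)\big)\Big],
\qquad
\hR(g)=\frac1n\sum_{i=1}^n f_g(\bmx_i).
\end{equation}

\begin{theorem}[{\cite[Theorem~1]{ins}}]
\label{thm:identity}
If $r(\bmx)>0$ almost surely under $p(\bmx)$, then $R(g)=\bE_+[f_g(\bmx)]$.
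\end{theorem}

See Appendix~\ref{sec:proof-identity} for the proof.
Thus $\hR(g)$ is unbiased, and its minimizers can be found without knowing $\pi_+$.

\subsection{Theoretical analysis}
\label{sec:theory}

Let $\cG$ be a class of classifiers.
Besides the hypothesis of Theorem~\ref{thm:identity}, we assume as in \cite{ins} that there are positive constants $C_g,C_\ell,L_\ell,C_r$ such that
\begin{itemize}
\item $\|g\|_\infty\le C_g$ for every $g\in\cG$;
\item on $[-C_g,C_g]$, the loss is $L_\ell$-Lipschitz and takes values in $[0,C_\ell]$;\footnote{Nonnegativity of $\ell$ and the factor $1/n$ in $\hR$ are implicit in \cite{ins}. Both are used in the bounded-difference step there.}
\item $r(\bmx)\ge C_r$ almost surely.
\end{itemize}
We discard the null set on which $r<C_r$.
Let $g^*$ and $\hg$ minimize $R$ and $\hR$ over $\cG$, respectively.
Let $\sigma,\sigma_1,\dots,\sigma_n$ be uniform random signs, independent of each other and of the data.
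The Rademacher complexity of $\cG$ is
\[
\fR_n(\cG)=\bE\sup_{g\in\cG}\frac1n\sum_{i=1}^n\sigma_i g(\bmx_i).
\]
It is nonnegative, since each sum has mean zero.

\begin{lemma}
\label{lem:dev}
Let $(h_g)_{g\in\cG}$ be functions with values in a common interval of length $c>0$, and suppose that
\begin{equation}
\label{eq:lip}
|h_g(\bmx)-h_{g'}(\bmx)|\le K|g(\bmx)-g'(\bmx)|
\qquad\text{for all $g,g'\in\cG$ and all $\bmx$.}
\end{equation}
Put $\Delta_g(\bmx)=\bE_+[h_g]-h_g(\bmx)$.
Then for $0<\delta<1$, with probability at least $1-\delta$,
\[
\sup_{g\in\cG}\frac1n\sum_{i=1}^n\Delta_g(\bmx_i)
\le 2K\,\fR_n(\cG)+c\sqrt{\frac{\ln(1/\delta)}{2n}}.
\]
\end{lemma}

The statement of Lemma~\ref{lem:dev} is standard, and the simplification lies in its proof (Appendix~\ref{sec:proof-dev}).
We show that every bounded offset $a:\cG\to\bR$ satisfies the \emph{one-point inequality}
\begin{equation}
\label{eq:one}
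\bE_+\sup_{g\in\cG}\big\{a(g)+\Delta_g(\bmx)\big\}
\le
\bE_+\bE_\sigma\sup_{g\in\cG}\big\{a(g)+2K\sigma g(\bmx)\big\}.
\end{equation}
We then apply it to each sample point in turn, with the other points absorbed into $a$.
Taking $h_g=f_g-f_{g^*}$ in the lemma gives the main theorem (Appendix~\ref{sec:proof-main}).

\begin{theorem}
\label{thm:main}
For $0<\delta<1$, with probability at least $1-\delta$,
\begin{equation}
\label{eq:main}
R(\hg)-R(g^*)
\le \frac{2\pi_+L_\ell}{C_r}\,\fR_n(\cG)
+\frac{2\pi_+C_\ell}{C_r}\sqrt{\frac{\ln(1/\delta)}{2n}}.
\end{equation}
In particular, on the same event the bound of \cite[Theorem~3]{ins} holds:
\begin{equation}
\label{eq:original}
R(\hg)-R(g^*)
\le 4\pi_+\Big(L_\ell+\frac{L_\ell}{C_r}\Big)\fR_n(\cG)
+2\pi_+\Big(C_\ell+\frac{C_\ell}{C_r}\Big)\sqrt{\frac{\ln(2/\delta)}{2n}}.
\end{equation}
\end{theorem}

Hence $R(\hg)\to R(g^*)$ in probability whenever $\fR_n(\cG)\to0$.

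The two-sided deviation bound \cite[Lemma~2]{ins} is not needed here, but it also follows.
Applying Lemma~\ref{lem:dev} to $h_g=f_g$ and to $h_g=-f_g$, each with $\delta/2$ and with the constants in \eqref{eq:constants} below, gives with probability at least $1-\delta$
\[
\sup_{g\in\cG}|\hR(g)-R(g)|
\le \frac{2\pi_+L_\ell}{C_r}\,\fR_n(\cG)
+\frac{\pi_+C_\ell}{C_r}\sqrt{\frac{\ln(2/\delta)}{2n}}.
\]

\section{Comparison}
\label{sec:comparison}

The standard proof is brief on the page when its three theorems are quoted, because they contain all of its difficulty.
Table~\ref{tb:compare} therefore compares the two arguments written out in full.
For the standard proof we take its most economical form, which is one-sided and uses the contraction proof of \cite{mz}.

\begin{table}[ht]
\centering
\caption{Ingredients of a complete proof of the estimation error bound.}
\label{tb:compare}
\smallskip
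\begin{tabular}{l|cc}
\toprule
Ingredient & Standard proof & This proof\\
\midrule
Ghost sample & yes & no\\
Invariance under swapping real and ghost points & yes & no\\
Rademacher complexity of the loss class & yes & no\\
Inductions over the sample & two & one\\
Comparison of two classifiers at one point & yes & yes\\
Hoeffding's lemma and Markov's inequality & yes & yes\\
\bottomrule
\end{tabular}
\end{table}

There are two savings.
First, the standard proof symmetrizes in order to attach a random sign to each loss, and the contraction proof then averages out that sign to reach a difference $h_g(\bmx)-h_{g'}(\bmx)$.
But the centered loss $\bE_+[h_g]-h_g(\bmx)$ already contains one term of each sign, so the same difference can be reached directly.
Second, the standard proof runs through the sample once for contraction and once more for McDiarmid's inequality.
The exponential moment argument needs only a supermartingale, so it can be run along the sequence of replacements itself.

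We claim no novelty for the constants in \eqref{eq:main}.
A careful use of the standard tools gives them too, and the factor $1/C_r$ in place of $1+1/C_r$ appears in the complexity term of \cite{cao}.

\section{Conclusion}

We gave a self-contained proof of the estimation error bound for Pconf classification at its full strength.
A one-point inequality and one induction took the place of symmetrization, contraction and McDiarmid's inequality.
The argument used only that the Pconf loss is unbiased, bounded, and Lipschitz in the value of the classifier.

\appendix
\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:identity}}
\label{sec:proof-identity}

Since $\pi_+p(\bmx\mid y=+1)=p(\bmx,+1)$ and $(1-r(\bmx))/r(\bmx)=p(\bmx,-1)/p(\bmx,+1)$ wherever $r(\bmx)>0$,
\[
\bE_+[f_g]=\int\Big[p(\bmx,+1)\,\ell\big(g(\bmx)\big)+p(\bmx,-1)\,\ell\big(-g(\bmx)\big)\Big]\mathrm{d}\bmx=R(g).
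\]
The integral is over $\{r>0\}$, which has full probability by hypothesis. \qed

\subsection{Proof of Lemma~\ref{lem:dev}}
\label{sec:proof-dev}

\paragraph{One point.}
All suprema are over $\cG$. For a bounded $a:\cG\to\bR$,
\begin{align*}
\bE_+\sup_g\big\{a(g)+\Delta_g(\bmx)\big\}
&\le \sup_g\Big\{\tfrac{a(g)}2+\bE_+[h_g]\Big\}
   +\bE_+\sup_{g'}\Big\{\tfrac{a(g')}2-h_{g'}(\bmx)\Big\}\\
&\le \bE_+\sup_{g,g'}\Big\{\tfrac{a(g)+a(g')}2+h_g(\bmx)-h_{g'}(\bmx)\Big\}\\
&\le \bE_+\sup_{g,g'}\Big\{\tfrac{a(g)+a(g')}2+K|g(\bmx)-g'(\bmx)|\Big\}\\
&= \bE_+\Big[\tfrac12\sup_g\big\{a(g)+2Kg(\bmx)\big\}
   +\tfrac12\sup_{g'}\big\{a(g')-2Kg'(\bmx)\big\}\Big].
\end{align*}
The first line splits the supremum, the second uses $\sup\bE_+\le\bE_+\sup$, and the third uses \eqref{eq:lip}.
In the fourth, the absolute value is dropped because exchanging $g$ and $g'$ leaves $a(g)+a(g')$ unchanged.
The last expression is the right side of \eqref{eq:one}.

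\paragraph{Induction.}
For $0\le k\le n$, let $\bE_{>k}$ average over $(\bmx_i,\sigma_i)_{i>k}$, and define a function of $\bmx_1,\dots,\bmx_k$ by
\[
\Phi_k=\bE_{>k}\sup_g\Big\{\sum_{i\le k}\Delta_g(\bmx_i)+2K\sum_{i>k}\sigma_ig(\bmx_i)\Big\}.
\]
Then $\Phi_0=2Kn\,\fR_n(\cG)$ and $\Phi_n=\sup_g\sum_{i=1}^n\Delta_g(\bmx_i)$.

Fix $k\ge1$ and $\bmx_1,\dots,\bmx_{k-1}$.
Apply \eqref{eq:one} to $(\bmx_k,\sigma_k)$ with the bounded offset
$a(g)=\sum_{i<k}\Delta_g(\bmx_i)+2K\sum_{i>k}\sigma_ig(\bmx_i)$, and then take $\bE_{>k}$.
This gives $\bE_{\bmx_k}\Phi_k\le\Phi_{k-1}$.
Changing $\bmx_k$ moves every $\Delta_g(\bmx_k)$, and hence $\Phi_k$, by at most $c$.

Hoeffding's lemma \cite{hoeffding} states that a random variable $Z$ with values in an interval of length $c$ satisfies
$\psi(\lambda):=\ln\bE e^{\lambda Z}\le\lambda\bE Z+\lambda^2c^2/8$.
(The usual proof is that $\psi(0)=0$, $\psi'(0)=\bE Z$, and $\psi''(\lambda)$ is the variance of $Z$ under the law reweighted by $e^{\lambda Z}$. This variance is at most $c^2/4$, since $Z$ lies within $c/2$ of the midpoint.)
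So for $\lambda>0$,
\[
\bE_{\bmx_k}e^{\lambda\Phi_k}\le e^{\lambda\Phi_{k-1}+\lambda^2c^2/8},
\qquad\text{and by induction}\qquad
\bE e^{\lambda\Phi_n}\le e^{\lambda\Phi_0+n\lambda^2c^2/8}.
\]
For $t>0$, Markov's inequality with $\lambda=4t/c^2$ gives
$\Pr\{\Phi_n>\Phi_0+nt\}\le e^{-2nt^2/c^2}$.
Take $t=c\sqrt{\ln(1/\delta)/(2n)}$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:proof-main}

The two losses in \eqref{eq:f} have nonnegative weights whose sum is $\pi_+/r(\bmx)\le\pi_+/C_r$. Therefore
\begin{equation}
\label{eq:constants}
0\le f_g(\bmx)\le\frac{\pi_+C_\ell}{C_r},
\qquad
|f_g(\bmx)-f_{g'}(\bmx)|\le\frac{\pi_+L_\ell}{C_r}\,|g(\bmx)-g'(\bmx)|.
\end{equation}
So Lemma~\ref{lem:dev} applies to $h_g=f_g-f_{g^*}$ with $K=\pi_+L_\ell/C_r$ and $c=2\pi_+C_\ell/C_r$.
By $\hR(\hg)\le\hR(g^*)$ and Theorem~\ref{thm:identity},
\[
R(\hg)-R(g^*)
\le \big(R(\hg)-R(g^*)\big)-\big(\hR(\hg)-\hR(g^*)\big)
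\le \sup_{g\in\cG}\frac1n\sum_{i=1}^n\Delta_g(\bmx_i).
\]
The lemma now gives \eqref{eq:main}.
Since $\fR_n(\cG)\ge0$, each term on its right side is at most the corresponding term of \eqref{eq:original}. \qed

\end{document}
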